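# Distribution-free guarantees for universal prediction and their tower-type cost

Claude

*Autonomous unpublished manuscript*

*We ask what can be guaranteed, uniformly over all stationary processes on a finite alphabet, about an estimate of the probability of the next outcome made from $n$ past outcomes. The least worst-case probability that the estimate lies more than $\alpha<1/2$ outside the range of the true conditional probabilities given finite pasts is $((1-2\alpha)/(1+2\alpha))^{\log^* n}$, up to powers of $\log^* n$. If the estimator must also name the length of the past to which its estimate refers, the minimax squared error is of order $1/\log^* n$.*

*AMS subject classifications.* 62M20, 60G25, 62C20.
*Key words and phrases.* Universal prediction, stationary processes, minimax bounds, upcrossings, calibration.

**1. Introduction.** Let $\{X_t\}$ be a stationary process with unknown distribution $P$ on a finite alphabet $\mathscr X$. Write $X=X_0$ and $X^{-t}=(X_{-t},\dots,X_{-1})$, fix a nonempty proper subset $B$ of $\mathscr X$, and put
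$$M_t=P\{X\in B\mid X^{-t}\}.$$
Ornstein (1978) showed that the limit $M_\infty$ can be learned almost surely from the past, and Algoet (1992) extended his scheme to Polish spaces. The proof was repaired in Algoet (1995), which we cite as [A95].

The repair rests on Lemma 6′ of [A95]. Roughly, that lemma bounds by $(1-\alpha)^k$ the probability that empirical estimates exceed the true conditional probabilities by $\alpha$ along a chain of $k$ growing sample sizes. It is used there only through the Borel–Cantelli lemma, but it is a finite-sample inequality whose constants do not depend on $P$.

Such an inequality is unexpected, because no estimate of a prescribed $M_t$ has worst-case error tending to zero. To see this, mix a fair coin process in equal proportions with a coin process of bias $1/4$ or $3/4$. The two mixtures have different values of $M_t$, yet half the time they produce the same data. Lemma 6′ avoids this obstacle by comparing the estimates with the $M_t$ at many lengths $t$ at once. However, it places no bound on the data needed to complete the chain.

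This raises the question of the best guarantee of this kind that $n$ observations can give. Fix a minimal length $K\ge0$. An *estimate* is a measurable function of $X^{-n}$ and of an independent randomization. We consider
$$\delta_n(\alpha)=\inf_{\hat p}\,\sup_P\,P\Big\{\hat p\notin\Big[\min_{K\le t\le n}M_t-\alpha,\ \max_{K\le t\le n}M_t+\alpha\Big]\Big\},\tag{1}$$
$$R_n=\inf_{\hat p,\,\hat t}\,\sup_P\,E\{(\hat p-M_{\hat t})^2\}.\tag{2}$$
The suprema are over all stationary $P$. In (2) the estimator also chooses the length $\hat t\in\{K,\dots,n\}$.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and let $\log^*n$ be the least $k$ with $n\le\operatorname{tow}(k)$. Throughout, $0<\alpha<1/2$ and
$$\ell=\log^*n,\qquad \rho=\frac{1-2\alpha}{1+2\alpha}.$$
We prove that for all large $n$,
$$c\,\ell^{-2}\rho^{\ell}\le\delta_n(\alpha)\le C\,\ell^{2}\rho^{\ell},\qquad \frac c\ell\le R_n\le\frac{1+o(1)}{4\ell},\tag{3}$$
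where $c$ and $C$ are positive constants independent of $n$. Thus exponentiating the sample size buys, asymptotically, one factor $\rho$ in the failure probability. The lower bounds hold already for binary Markov chains of order $n$ with positive transition probabilities. They also imply that a sequential scheme with a guarantee of type (1) has a worst-case expected sample size of tower type. All results extend to general alphabets quantized by finite fields, as in [A95], under a growth condition stated in Section 2.

Towers have appeared in this subject as a feature of particular schemes. Morvai, Yakowitz and Algoet (1997) record that the scheme of Morvai, Yakowitz and Györfi (1996) needs a tower of exponentials when the entropy is positive. The lower bounds here apply to every estimate. The finite-sample error bounds that we know of, such as those of Oliveira (2015), depend on the structure of the process.

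Two results outside this setting are close in spirit. Drucker (2013) and Qiao and Valiant (2019) predict a future average of an arbitrary bounded sequence over a window of the predictor's choice, with optimal squared error of order $1/\log n$. Szemerédi's regularity lemma gives a guarantee at an unspecified scale, and its tower-type cost is unavoidable [Gowers (1997); Fox and Lovász (2017)]. Our proofs use neither these results nor Lemma 6′.

**2. Interlacing the estimates with the true probabilities.** From now on $\mathscr X$ is a measurable space with increasing finite subfields $\{\mathscr G_k\}_{k\ge0}$. As in [A95], $\mathscr F^{-t}$ is the field generated by the $\mathscr G_t$-atoms of $X_{-t},\dots,X_{-1}$. Let $D_t$ be its number of atoms. We assume that for some constant $d$,
$$D_t\le 2^{t^d},\qquad t\ge2.\tag{4}$$
This holds for finite alphabets and for the fields defined in equation (8) of [A95]. We take $B\in\mathscr G_K$ with $\varnothing\ne B\ne\mathscr X$, and put $h=1_B$ and $M_t=P\{X\in B\mid\mathscr F^{-t}\}$. We work on the two-sided sequence space with shift $T$.

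Fix an integer $r\ge2$ and put $\gamma=r^{-2}$. Given $t\ge K$, let $s=t+3r^4D_t$. For an atom $A$ of $\mathscr F^{-t}$, let $\tau_1^A<\tau_2^A<\cdots$ be the times $\tau\ge1$ at which $T^{-\tau}\omega\in A$, and define
$$z^A=\sum_j\gamma(1-\gamma)^{j-1}h(X_{-\tau^A_j}).$$
On $A$, let $\hat z$ be the part of this sum with $\tau_j^A\le s-t$. Then $0\le\hat z\le1$. Since $h$ is $\mathscr G_K$-measurable, $\hat z$ is $\mathscr F^{-s}$-measurable.

The next lemma is a stationary form of the weak calibration of tracking forecasts [Mannor, Shamma and Arslan (2007)].

LEMMA 1. *For each atom $A$ of $\mathscr F^{-t}$, let $\phi_A:[0,1]\to[-1,1]$ be Lipschitz with constant $2r$. Then for every stationary $P$,*
$$\Big|\sum_AE\{1_A\,(h(X)-\hat z)\,\phi_A(\hat z)\}\Big|\le\frac2r.$$

PROOF. We have $z^A\circ T=z^A+\gamma1_A(h(X)-z^A)$. If $\Phi'=\phi_A$, then $\Phi(z^A\circ T)$ and $\Phi(z^A)$ have the same mean. Taylor's formula therefore gives
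$$\big|E\{1_A(h(X)-z^A)\phi_A(z^A)\}\big|\le r\gamma P(A).$$
These bounds sum to $1/r$.

It remains to replace $z^A$ by $\hat z$. Let $N_A$ count the $\tau_j^A\le s-t$. On $A$ we have $|z^A-\hat z|\le(1-\gamma)^{N_A}$. At the $j$th visit to $A$ among the times $0,\dots,s-t$, the shifted count is at least $j-1$. Hence
$$\sum_{u=0}^{s-t}\big(1_A(1-\gamma)^{N_A}\big)\circ T^u\le\frac1\gamma .$$
Taking expectations and summing over $A$ yields
$$\sum_AE\{1_A|z^A-\hat z|\}\le \frac{D_t}{\gamma(s-t)}=\frac1{3r^2}.$$
The map $x\mapsto(h(X)-x)\phi_A(x)$ is $3r$-Lipschitz, so the replacement costs at most $1/r$. □

Given an integer $L\ge2$, we now set
$$r=2^{L^2},\qquad t_0=\max(K,L^2),\qquad t_i=t_{i-1}+3r^4D_{t_{i-1}}.$$
Let $\hat z_i$ be the statistic $\hat z$ for $t=t_{i-1}$ and $s=t_i$.

By (4), $\log_2t_i\le t_{i-1}^e$ for a constant $e\ge1$ depending only on $d$. The numbers $v_i=2e\log_2t_i$ then satisfy $v_i\le2e\,2^{v_{i-1}/2}\le2^{v_{i-1}}$. Therefore $\log^*t_L\le L+\log^*L+O(1)$. For large $n$ we may and do choose $L$ so that
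$$t_L\le n,\qquad L=\ell-\log^*\ell-O(1).\tag{5}$$

LEMMA 2. *For every stationary $P$ there are random variables $Z_i$, on an extension of the probability space, such that*
$$M_{t_0},\ Z_1,\ M_{t_1},\ Z_2,\ \dots,\ Z_L,\ M_{t_L}$$
*is a martingale with values in $[0,1]$ and $E|Z_i-\hat z_i|\le4/r$ for $1\le i\le L$.*

PROOF. We use random rounding, as in Kakade and Foster (2008). Let $\xi_1,\dots,\xi_L$ be uniform on $[0,1)$, independent of each other and of the process. Put $\tilde z_i=\lfloor r\hat z_i+\xi_i\rfloor/r$, so that $|\tilde z_i-\hat z_i|\le1/r$. The $\sigma$-fields
$$\mathscr H_{2i}=\mathscr F^{-t_i}\vee\sigma(\xi_1,\dots,\xi_i),\qquad \mathscr H_{2i-1}=\mathscr H_{2i-2}\vee\sigma(\tilde z_i)$$
are increasing, and $E\{h(X)\mid\mathscr H_{2i}\}=M_{t_i}$. Define $Z_i=E\{h(X)\mid\mathscr H_{2i-1}\}$. This gives the martingale.

The variables $\xi_1,\dots,\xi_{i-1}$ are independent of the process and of $\xi_i$. So $Z_i$ is a function of $\tilde z_i$ and of the atom $A$ of $\mathscr F^{-t_{i-1}}$, and the same is true of $\psi=\operatorname{sgn}(Z_i-\tilde z_i)$. Averaging $\psi$ over $\xi_i$ gives $\phi_A(\hat z_i)$, where $\phi_A$ interpolates linearly between values in $[-1,1]$ at the multiples of $1/r$. By Lemma 1,
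$$E|Z_i-\tilde z_i|=E\{(h(X)-\tilde z_i)\psi\}\le\frac1r+E\{(h(X)-\hat z_i)\psi\}\le\frac3r.\qquad\square$$

**3. Estimates with a guarantee.** By Lemma 2, we nearly observe every second term of a bounded martingale, and the remaining terms are our targets. The targets can stay below the observed terms only if the martingale oscillates. The next lemma measures the cost of this. It is a variant of the upcrossing inequality of Dubins (1962).

For $0<a<b<1$, let $\bar z$ be the point of $[a,b]$ nearest to $z$. Write $O(x)=x/(1-x)$ for the odds, and put
$$f(z)=\frac{O(\bar z)}{O(a)},\qquad g(z)=\frac{O(b)}{O(\bar z)}.$$

LEMMA 3. *If $\mu_0,Z_1,\mu_1,\dots,Z_L,\mu_L$ is a martingale with values in $[0,1]$ and $\lambda>1$, then*
$$P\Big\{\max_i\mu_i\le a,\ \prod_if(Z_i)\ge\lambda\Big\}\le\frac1\lambda,\qquad P\Big\{\min_i\mu_i\ge b,\ \prod_ig(Z_i)\ge\lambda\Big\}\le\frac1\lambda .$$

PROOF. The second inequality follows from the first by the reflection $x\mapsto1-x$. For the first, denote the filtration by $\mathscr H_0,\dots,\mathscr H_{2L}$. Let $I_i$ be the indicator of $\{\mu_0,\dots,\mu_i\le a\}$ and let $F_i=\prod_{j\le i}f(Z_j)$. Define $\Lambda_0=I_0\mu_0$ and
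$$\Lambda_i=\begin{cases}I_iF_i\,a,&Z_i>a,\\ I_iF_i\,\mu_i,&Z_i\le a.\end{cases}$$
In both cases $\Lambda_i\ge I_iF_i\mu_i$. We claim that
$$E\{\Lambda_i\mid\mathscr H_{2i-1}\}\le I_{i-1}F_{i-1}Z_i .$$
If $Z_i\le a$, this holds because $f(Z_i)=1$. If $Z_i>a$, Markov's inequality gives $P\{\mu_i\le a\mid\mathscr H_{2i-1}\}\le(1-Z_i)/(1-a)$, and
$$a\,f(Z_i)\,\frac{1-Z_i}{1-a}=O(\bar Z_i)(1-Z_i)\le Z_i .$$
This proves the claim.

It follows that $E\{\Lambda_i\mid\mathscr H_{2i-2}\}\le I_{i-1}F_{i-1}\mu_{i-1}\le\Lambda_{i-1}$. So $\{\Lambda_i\}$ is a nonnegative supermartingale with $\Lambda_0\le a$. On the event in question, the first $i$ with $F_i\ge\lambda$ has $Z_i>a$, and hence $\Lambda_i\ge a\lambda$. The maximal inequality completes the proof. □

THEOREM 1A. *Assume (4). There is a constant $C=C(\alpha,K,d)$ such that $\delta_n(\alpha)\le C\ell^2\rho^\ell$ for all large $n$. The bound is attained by a nonrandomized estimate.*

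PROOF. Take $L$ as in (5), and put $\Delta=(1-2\alpha)/L$ and $w=2\alpha-\Delta$. For large $n$ we have $w>0$. Let
$$a_j=j\Delta\quad(0\le j\le L),\qquad b_j=a_{j-1}+2\alpha\quad(1\le j\le L).$$
For $j\ge1$ the interval $[a_j,b_j]$ has length $w$ and lies in $[\Delta,1-\Delta]$. Let $f_j$ and $g_j$ be the corresponding functions. Since $a_j(1-b_j)\le(1-w)^2/4$,
$$f_j(z)g_j(z)=1+\frac{w}{a_j(1-b_j)}\ge\Big(\frac{1+w}{1-w}\Big)^2 .$$
Put $\lambda=((1+w)/(1-w))^L$. For every $j\ge1$, at least one of the products $\prod_if_j(\hat z_i)$ and $\prod_ig_j(\hat z_i)$ is then at least $\lambda$.

Let $\nu$ be the largest $j\ge 1$ with $\prod_if_j(\hat z_i)\ge\lambda$, and let $\nu=0$ if there is none. The estimate is
$$\hat p=a_\nu+\alpha .$$
It can fail in two ways. If $\hat p>\max_iM_{t_i}+\alpha$, then $\nu\ge1$ and
$$\max_iM_{t_i}<a_\nu,\qquad\prod_if_\nu(\hat z_i)\ge\lambda.$$
If $\hat p<\min_iM_{t_i}-\alpha$, then $\nu<L$ because $a_L+2\alpha=1$, and
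$$\min_iM_{t_i}>b_{\nu+1},\qquad\prod_ig_{\nu+1}(\hat z_i)\ge\lambda.$$

The functions $\log f_j$ and $\log g_j$ are $(2/\Delta)$-Lipschitz. By Lemma 2, we have $\sum_i|Z_i-\hat z_i|\le\Delta/2$ outside an event of probability at most $8L/(r\Delta)$. Replacing the $\hat z_i$ by the $Z_i$ then changes each product by a factor less than $3$. Lemma 3 and a union bound over $j$ show that the failure probability is at most
$$\frac{6L}{\lambda}+\frac{8L}{r\Delta}.$$

Now $1-w=(1-2\alpha)(1+1/L)$ and $1+w\ge(1+2\alpha)(1-1/L)$, so $1/\lambda\le9\rho^L$. Since $r=2^{L^2}$, the failure probability is at most a constant times $L\rho^L$. By (5), this is at most $C\ell^2\rho^\ell$. □

THEOREM 2A. *Assume (4). Then $R_n\le(1+o(1))/(4\ell)$ as $n\to\infty$.*

PROOF. Choose $i$ uniformly from $\{1,\dots,L\}$, and report $\hat p=\hat z_i$ and $\hat t=t_i$. We have
$$(\hat z_i-M_{t_i})^2\le(Z_i-M_{t_i})^2+2|Z_i-\hat z_i|.$$
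The martingale increments $M_{t_i}-Z_i$ have total variance at most $1/4$. The risk is therefore at most $1/(4L)+8/r$, and (5) applies. □

**4. Optimality of the guarantees.** Choose one point in $B$ and one outside it, and call them 1 and 0. For a process on these two points and $t\ge K$, we have $M_t=P\{X=1\mid X^{-t}\}$. So it suffices to treat binary processes with $K=0$. In this section $n\ge\max(K,14)$ and $L=\ell$.

Suppose that a stationary binary $P$ gives positive probability to every block. The stationary Markov chain of order $n$ with the same law of $(X^{-n},X)$ has positive transition probabilities. It has the same $M_t$ for $t\le n$, and it has $M_t=M_n$ for $n\le t\le\infty$. We call such a process a *positive chain*. To obtain lower bounds for positive chains and all $t$, it is thus enough to consider $t\le n$ and processes that charge every block.

Both constructions use tables indexed by blocks of an auxiliary process. If a table is a fixed part of the distribution, a short past determines which entry applies at time 0, and $M_t$ reflects that entry. If the table is random within the distribution, the entry has no such effect until its index recurs, which takes exponentially longer. The data do not reveal which case holds. We first construct the indices.

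LEMMA 4. *There are integers $1=s_1<s_2<\cdots$ with $s_{i+1}\ge\operatorname{tow}(i)$, and a stationary process $\{U_j\}$ with values in $\{0,1\}^5$, with the following property almost surely. For each $i$, two blocks of $s_i$ consecutive letters are different whenever their starting points differ by a nonzero amount less than $s_{i+1}$.*

PROOF. Put $n_0=4$, $n_{k+1}=2^{n_k-1}$ and $s_{k+2}=2^{k+1}n_k$. Then $s_2=8$ and $s_{k+3}=2^{k+1}2^{n_k}$. By induction, $n_k\ge2\operatorname{tow}(k+1)$, which gives the growth claimed.

Let $e_k$ be a binary sequence of period $2^{n_k}$ in which every word of length $n_k$ occurs once per period [de Bruijn (1946)]. To the positive integer $j=2^k(2u+1)$, which has 2-adic valuation $k$, assign the five-bit letter
$$\big(j\bmod8,\ \ k\bmod2,\ \ e_k(u)\big).$$
The first component gives the property for $i=1$. For $i=k+2$, compare a block of length $s_{k+2}$ with its shift by $v$, where $0<v<s_{k+3}$.

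If $v$ has valuation $k'\le k$, the block contains a position $j$ of valuation $k'+1$. Then $j+v$ has valuation $k'$, so the second components differ.

Otherwise $v=2^{k+1}v'$ with $0<v'<2^{n_k}$. The block contains $n_k$ positions of valuation $k$, with consecutive values of $u$. The shift replaces $u$ by $u+v'$, so the third components differ at one of these positions.

The property is closed and shift invariant. Any weak limit point of the averaged shifts of this sequence is therefore a stationary process as required. □

We also need a binary code. Let $(Y_j,W_j)$ be stationary, where $Y_j$ is a bit and $W_j=(W_j(1),\dots,W_j(m))$ is a vector of bits. Replace the $j$th pair by the word
$$Y_j\ \,0\ \,W_j(m)\ \,0\ \,W_j(m-1)\ \,0\ \cdots\ W_j(1)\ \,0\ \,1\ \,1 .$$
Concatenate these words, and put time 0 at an independent, uniformly chosen letter of word 0. The resulting *coded process* is stationary.

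Let $G$ be the event that time 0 is the first letter of word 0. It has probability $1/(2m+4)$. The pattern $011$ occurs only at the ends of words, so $G=\{X^{-3}=(0,1,1)\}$ for the coded process. On $G$ we have $X=Y_0$ and $X_{-2k-2}=W_{-1}(k)$ for $1\le k\le m$. Moreover, $X^{-t}$ *reveals* an initial segment of the list
$$W_{-1}(1),\dots,W_{-1}(m),\ Y_{-1},\ W_{-2}(1),\dots,W_{-2}(m),\ Y_{-2},\ \dots\tag{6}$$
whose length depends only on $t$. Since $s_{L+1}\ge n$, every index revealed for $t\le n$ exceeds $-s_{L+1}$.

THEOREM 1B. *There is $c=c(\alpha)>0$ such that, for every estimate $\hat p$ based on $X^{-n}$, some positive chain satisfies*
$$P\Big\{\hat p\notin\Big[\inf_{t\ge K}M_t-\alpha,\ \sup_{t\ge K}M_t+\alpha\Big]\Big\}\ge c\,\ell^{-2}\rho^\ell .$$

PROOF. Put
$$\beta=\alpha+\frac{1-2\alpha}{2L},\qquad a=\tfrac12-\beta,\qquad b=\tfrac12+\beta,\qquad q=\frac ab .$$
Then $a\ge(1-2\alpha)/4$ and $q^L\ge\rho^L((L-1)/(L+1))^L\ge\rho^L/9$. Let $p_i=a$ for even $i$ and $p_i=b$ for odd $i$.

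Let $(J_j,Y_j)$ be independent copies of a pair $(J,Y)$ defined as follows. The variable $J$ takes values in $\{0,\dots,L\}$, with $P\{J\ge i\}=q^i$. If $J<L$, then $Y=J\bmod2$. If $J=L$, then $Y=1$ with probability $p_L$. The identities $qb=a$ and $qa+1-q=b$ give, by backward induction,
$$P\{Y=1\mid J\ge i\}=p_i,\qquad0\le i\le L.\tag{7}$$

For $1\le i\le L$, let $\theta_i$ be a table of independent fair bits, indexed by words of $s_i$ letters from $\{0,1\}^5$. The tables, the process $U$ and the pairs $(J_j,Y_j)$ are mutually independent. Define
$$\chi_j^i=1\{J_{j+s_i}\ge i\}+\theta_i(U_j,\dots,U_{j+s_i-1})\pmod 2,$$
and code the process $(Y_j,W_j)$ with $W_j=(U_j,\chi_j^1,\dots,\chi_j^L)$. Here $m=L+5$. Let $Q^+$ be the law of the coded process given the tables of odd index, and $Q^-$ its law given the tables of even index. For each value of the given tables, these laws are stationary.

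We claim that on $G\cap\{J_0=L\}$, for $14\le t\le n$,
$$Q^+\{X=1\mid X^{-t}\}=b,\qquad Q^-\{X=1\mid X^{-t}\}=a.\tag{8}$$
Fix one of the two laws, and call a level $i$ *open* if its table is given. The only entries of (6) that involve $(J_0,Y_0)$ are the bits $\chi^i_{-s_i}$. Let $k$ be the largest open level for which this bit is revealed, with $k=0$ if there is none. Under $Q^-$ the number $k$ is even. Under $Q^+$ it is odd, because $\chi^1_{-1}=X_{-14}$ is revealed.

If $k\ge1$, the letters $U_{-s_k},\dots,U_{-1}$ are also revealed. Hence $X^{-t}$ determines whether $J_0\ge k$. On $\{J_0\ge k\}$ we examine the bits $\chi^i_{-s_i}$ in three groups.

- For $i\le k$, the indicator in $\chi^i_{-s_i}$ equals 1, so the bit has no further dependence on $(J_0,Y_0)$.
- For $i\ge k+2$, the bit is not revealed. This follows from the maximality of $k$ and the order of (6).
- For $i=k+1\le L$, every revealed $\chi^{k+1}_j$ has $-s_{k+2}\le j\le-1$. By Lemma 4, no other revealed bit uses the table entry that masks $\chi^{k+1}_{-s_{k+1}}$. This level is not open, so the bit is fair and independent of $(J_0,Y_0)$ and the other revealed bits jointly.

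Thus $X^{-t}$ is independent of $Y_0$ given $G$ and $J_0\ge k$. Now (8) follows from (7).

To control the lengths $t<14$, let $R^+$ and $R^-$ be the independent Bernoulli processes with parameters $b$ and $a$. Put
$$P^\pm=\varepsilon Q^\pm+(1-\varepsilon)R^\pm,\qquad\varepsilon=a^{13}(\beta-\alpha)/4 .$$
These laws charge every block. Under $P^\pm$, the value $M_t$ is a convex combination of the conditional probabilities under $Q^\pm$ and $R^\pm$. For $t\le13$, the weight of $Q^\pm$ is at most $2\varepsilon a^{-13}=(\beta-\alpha)/2$. Together with (8), this shows that data arising on $G\cap\{J_0=L\}$ satisfy
$$\min_{t\le n}M_t>\tfrac12+\alpha\quad\text{under }P^+,\qquad\max_{t\le n}M_t<\tfrac12-\alpha\quad\text{under }P^- .$$
On such data, $\hat p$ fails under $P^+$ if $\hat p\le1/2$, and it fails under $P^-$ if $\hat p\ge1/2$.

After averaging over the given tables, both $Q^+$ and $Q^-$ become the unconditional law of the same construction. The two averaged failure probabilities therefore have sum at least
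$$\varepsilon\,P\{G,\ J_0=L\}=\frac{\varepsilon q^L}{2L+14}\ge 2c\,L^{-2}\rho^L$$
for some $c=c(\alpha)>0$. For one sign and one value of the tables, the failure probability is at least $cL^{-2}\rho^L$. The corresponding positive chain proves the theorem. □

Ornstein's scheme decides for itself how much of the past to read. This freedom does not reduce the height of the tower.

COROLLARY. *Suppose a procedure reads $X_{-1},X_{-2},\dots$ up to a stopping time $\sigma$. Suppose that, under every stationary $P$, its output misses the interval of Theorem 1B with probability at most $\delta$. Then, for fixed $\alpha$ and $\delta\to0$,*
$$\log^*\sup_PE\{\sigma\}\ge(1-o(1))\,\frac{\log(1/\delta)}{\log(1/\rho)} .$$
*Under (4), a fixed sample size attains this bound asymptotically.*

PROOF. Let $\ell$ be the largest integer with $c\ell^{-2}\rho^\ell\ge2\delta$, and let $n=\operatorname{tow}(\ell)$. Apply Theorem 1B to the procedure interrupted at time $n$. For some $P$ we obtain $P\{\sigma>n\}\ge\delta$. Hence $E\{\sigma\}\ge\delta n\ge\operatorname{tow}(\ell-1)$ for small $\delta$, while $\ell\sim\log(1/\delta)/\log(1/\rho)$. The last assertion follows from Theorem 1A. □

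THEOREM 2B. *There is an absolute constant $c>0$ such that, for every pair $(\hat p,\hat t)$ based on $X^{-n}$ with $K\le\hat t\le\infty$, some positive chain satisfies*
$$P\{|\hat p-M_{\hat t}|\ge c\,\ell^{-1/2}\}\ge c .$$
*In particular, $R_n\ge c^3/\ell$.*

PROOF. Since $M_t=M_n$ for $t\ge n$ in a positive chain, we may assume $\hat t\le n$.

*The prior.* For $1\le i\le L$ and each word $u$ of $s_i$ letters, let $\kappa_i(u)$ be an independent fair sign. Independently for each entry, let $\theta_i(u)=\kappa_i(u)$ with probability $3/4$ and $\theta_i(u)=-\kappa_i(u)$ otherwise. With $U$ independent of these signs, put
$$V_j^i=(U_{j-s_i},\dots,U_{j-1}),\qquad S_j=\sum_{i=1}^L\theta_i(V^i_j),\qquad\eta=\frac1{8\sqrt L}.$$
Let $\Psi(x)$ be the point of $[0,1]$ nearest to $1/2+\eta x$. Given all the preceding variables, let the bits $Y_j$ be independent with means $\Psi(S_j)$. Code $(Y_j,U_j)$, so that $m=5$, and let $Q_\kappa$ be the law of the coded process given $\kappa$.

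Choose $\zeta$ uniformly from $\{1/4,3/4\}$, independently of the rest. Let $R_\zeta$ be the independent Bernoulli process with parameter $\zeta$. The stationary law with parameter $(\kappa,\zeta)$ is
$$P_{\kappa,\zeta}=\varepsilon Q_\kappa+(1-\varepsilon)R_\zeta,\qquad\varepsilon=4^{-13}.$$
We realize it by tossing a coin and generating the Bernoulli process only if the coin selects it. Let $\Pi$ be the joint law of all the variables, including the parameter and the estimator's randomization.

*A good event.* Let $H$ be the event that the coin selects the coded process and $G$ occurs. Put $x=\Pi(H)/4=\varepsilon/56$ and
$$H'=H\cap\{|S_0|\le2\sqrt L\},\qquad\pi_t=\Pi\{H'\mid\kappa,\zeta,X^{-t}\}.$$
Chebyshev's inequality gives $\Pi(H')\ge3x$. Stopping the martingale $\pi_t$ when it first falls below $x$ shows that $\Pi\{H',\ \min_{t\le n}\pi_t<x\}\le x$. Therefore
$$\Gamma=H'\cap\Big\{\min_{t\le n}\pi_t\ge x\Big\}\quad\text{satisfies}\quad\Pi(\Gamma)\ge2x .$$

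*One coordinate for each length.* On $H$, we associate a coordinate of the parameter with each $t\le n$. For $t\le11$ it is $\zeta$. For $t\ge12$ it is $\kappa_i(V^i_0)$, where $i$ is the largest level up to $L$ for which $V^i_0$ is fully revealed. We claim that on $\Gamma$, switching this coordinate while keeping the data fixed changes $M_t$ by at least $\eta x$.

For $t\le11$, the weight of $Q_\kappa$ in $M_t$ is at most $4^{11}\varepsilon/(1-\varepsilon)\le1/15$. Thus $|M_t-\zeta|\le1/15$ for both values of $\zeta$, and the change exceeds $1/4$.

For $t\ge12$, fix the observed string $X^{-t}$, and write $u=V_0^i$ and $S'=S_0-\theta_i(u)$. Every revealed $Y_j$ has $-s_{i+1}<j<0$, so $V^i_j\ne u$ by Lemma 4. Hence the entry $\theta_i(u)$ affects neither the likelihood of the observed string nor $S'$. Given that string, the parameter and $H$, this entry keeps its prior law given $\kappa_i(u)$ and is independent of $S'$. Also, the conditional probability of $H$ and the conditional law of $S'$ do not depend on $\kappa_i(u)$.

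Changing $\kappa_i(u)$ from $-1$ to $1$ raises the probability of $\theta_i(u)=1$ by $1/2$. It therefore raises $M_t$ by
$$\tfrac12\,E\big\{1_H\,[\Psi(S'+1)-\Psi(S'-1)]\ \big|\ \kappa,\zeta,X^{-t}\big\},$$
and this quantity is the same for both values of $\kappa_i(u)$. The difference in square brackets is nonnegative. On $H'$ it equals $2\eta$, because $|S'\pm1|\le2\sqrt L+2\le1/(2\eta)$. The change is thus at least $\eta\pi_t\ge\eta x$, as claimed.

*The comparison.* Let $\iota$ be the map on $H$ that switches the coordinate associated with $\hat t$ and fixes all other variables, including $\theta$. It does not alter the data or the randomization. So it preserves $(\hat p,\hat t)$ and is an involution of $H$.

Given $H$ and all the variables other than the parameter, the coordinates of the parameter are independent. Each takes either of its values with probability at least $1/4$. Consequently $\Pi(\iota F)\le3\Pi(F)$ for every event $F\subset H$.

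Take $F=H\cap\{|\hat p-M_{\hat t}|\ge\eta x/2\}$. The claim shows that $\Gamma\subset F\cup\iota F$, so $\Pi(F)\ge x/2$. For some value of the parameter,
$$P_{\kappa,\zeta}\Big\{|\hat p-M_{\hat t}|\ge\frac{x}{16\sqrt L}\Big\}\ge\frac x2 .$$
This law charges every block, and the corresponding positive chain proves the theorem with $c=x/16$. □

Theorems 1A, 1B, 2A and 2B together give (3). We have not determined the exact power of $\ell$ in the first pair of bounds, or the best constant in the second. The lower bounds concern uniform guarantees, and the unfavorable chain depends on $n$. They do not assert that almost sure convergence for an individual process requires a tower of data.

## REFERENCES

ALGOET, P. H. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

ALGOET, P. H. (1995). Correction: Universal prediction schemes. *Ann. Probab.* **23** 474–478.

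DE BRUIJN, N. G. (1946). A combinatorial problem. *Nederl. Akad. Wetensch. Proc.* **49** 758–764.

DRUCKER, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5**, no. 3.

DUBINS, L. E. (1962). Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* **6** 226–241.

FOX, J. and LOVÁSZ, L. M. (2017). A tight lower bound for Szemerédi's regularity lemma. *Combinatorica* **37** 911–951.

GOWERS, W. T. (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *Geom. Funct. Anal.* **7** 322–337.

KAKADE, S. M. and FOSTER, D. P. (2008). Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* **74** 115–130.

MANNOR, S., SHAMMA, J. S. and ARSLAN, G. (2007). Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning* **67** 77–115.

MORVAI, G., YAKOWITZ, S. and ALGOET, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43** 483–498.

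MORVAI, G., YAKOWITZ, S. and GYÖRFI, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24** 370–379.

OLIVEIRA, R. I. (2015). Stochastic processes with random contexts: A characterization and adaptive estimators for the transition probabilities. *IEEE Trans. Inform. Theory* **61**. arXiv:1309.2819.

ORNSTEIN, D. S. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30** 292–296.

QIAO, M. and VALIANT, G. (2019). A theory of selective prediction. In *Proceedings of the 32nd Conference on Learning Theory*. arXiv:1902.04256.
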